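\documentclass[journal,9pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newtheorem{ass}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{rmk}{Remark}
\newtheorem{prb}{Problem}
\newtheorem{trm}{Theorem}
\newtheorem{prp}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\real}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}

\title{The Price of Prestabilization in Spacecraft Attitude Control\\ with Disjoint Exclusion Cones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reference governor keeps a spacecraft in states from which a prestabilizing controller could safely take over. This paper determines how much slew time that requirement can cost. We consider bounded torques, $l$ disjoint exclusion cones with a common forbidden heading, and a control layer that is fixed before the cones are placed. The complexity of the layer is measured by its order $n$, a parameter count defined through covering numbers. We construct layouts on which every governor, whatever its safety margin and navigation field, is slower than minimum time by a factor $\Omega(\min\{l^{1/4},(l/n)^{1/2}\})$. For the quaternion PD law without unwinding, one layout forces a factor $\Omega(l^{1/4})$ for all gains. Both exponents are sharp. A single family of coning maneuvers of finite order is within $O(l^{1/4})$ of minimum time on every layout. For $n$ above a constant, adding a lookup table matches the whole bound against maneuvers that clear the cones by $l^{-3}$, a benchmark for which the lower bound also holds.
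\end{abstract}

\section{Introduction}
A slewing spacecraft has to keep its sensitive instruments away from the sun, and it has to do so with bounded torque. Nicotra, Liao-McPherson, Burlion and Kolmanovsky \cite{source} addressed this problem with an Explicit Reference Governor (ERG) \cite{erg}. In their scheme, a proportional-derivative (PD) law that ignores the constraints stabilizes an auxiliary reference. A navigation field moves the reference, and a dynamic safety margin guarantees that it can be frozen at any moment without causing a violation. The choice of margin matters: by replacing a Lyapunov level set with a larger invariant set, they shortened a simulated slew by two orders of magnitude. This raises the question of whether further improvements can bring the architecture within a constant factor of minimum time.

Existing ways to improve such a scheme fall into two groups. The first enlarges the set of states that are certified as safe. Examples are the margins on SO(3) of \cite{nakano23,nakano26} and the safe sets for nonconvex constraints of \cite{castro}, and the limit of this approach is the maximal output admissible set \cite{moas}. The second group enlarges the family of trajectories that can serve as a safety certificate, as in extended command governors \cite{ecg} and model predictive control \cite{kalabic}. Certifying safety through a backup trajectory is a recognized source of conservatism \cite{backup}. We are not aware of earlier bounds on the resulting loss that hold for all margins and account for the complexity of the controller.

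The closest lower bounds come from motion planning. Speed limits in random obstacle fields are derived in \cite{forest,poisson}. The number of samples needed by a roadmap is bounded from below in \cite{tsao}, and metric entropy is used in \cite{deshpande} to bound the size of a tree that covers a class of trajectories. These results limit either the vehicle itself or a planner that searches a prescribed graph. A governor is less restricted than such a planner. It varies its reference continuously, so the motion it executes need not belong to any small family.

In this paper we quantify the loss in the setting of \cite{source}: a fully actuated rigid body, one forbidden heading, and $l$ disjoint exclusion cones. We assign an order $n$ to each control layer and obtain three results. (i) For every layer of order $n$ that is fixed before the cones are placed, some layout makes every governor slower than minimum time by a factor $\Omega(\min\{l^{1/4},(l/n)^{1/2}\})$. (ii) One explicit layer of finite order loses only $O(l^{1/4})$ on every layout. (iii) For $n$ above a constant, the whole bound in (i) is attained when the comparison is with maneuvers that clear the cones by $l^{-3}$. Thus, raising the order from a constant to $\sqrt l$ gains at most a constant factor in the worst case, and a bounded loss requires order $\Omega(l)$. The results are worst-case and asymptotic in $l$, and the constants are not optimized.

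The proofs borrow several classical ideas: covering numbers of function classes \cite{kt}, the finite horizon of the triangular Lorentz gas \cite{lorentz}, the quadratic scaling of Ford circles \cite{ford}, the averaging argument behind separators of disk packings \cite{st}, and planning with motion primitives \cite{primitives}. The facts that we need are proved below.

\section{Preliminaries}
Attitudes are represented by unit quaternions. A quaternion $q$ has real part $q_R$, imaginary part $q_I$ and conjugate $q^*$, and vectors in $\real^3$ are identified with imaginary quaternions. The matrix $R(q)$ maps body coordinates to inertial coordinates, $\hat u$ is the matrix of $u\times(\cdot)$, and $d(q,q')\in[0,\pi]$ is the rotation angle between two attitudes.

The stereographic chart of the unit sphere is $p=(s_1,s_2)/(1+s_3)$. Its inverse sends disks to spherical caps and segments to circular arcs. On a bounded region of the plane, it is bi-Lipschitz and has bounded derivatives. We fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

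The symbols $c$ and $C$ denote positive constants that may change from line to line. Unless stated otherwise, all constants depend only on the inertia matrix and the torque bounds.

\section{Modeling and Problem Statement}
The spacecraft is described by
\begin{equation}\label{eq:model}
2\dot q=q\omega,\qquad J\dot\omega=-\hat\omega J\omega+\tau,
\end{equation}
where $J>0$ is the inertia matrix and the angular velocity $\omega$ and torque $\tau$ are expressed in the body frame.

\textbf{Actuator Saturation}: A \emph{motion} is a solution of \eqref{eq:model} whose torque is measurable and satisfies $-\tau_{\max}\le\tau\le\tau_{\max}$ element-wise, where $\tau_{\max}$ has positive entries. A \emph{maneuver} is a motion that starts and ends at rest. Since $\|J\omega\|$ changes at a rate of at most $\|\tau_{\max}\|$, every motion satisfies
\begin{equation}\label{eq:growth}
\|\omega(t)\|\le C_0(\|\omega(0)\|+t).
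\end{equation}
In particular, the duration $T$ of a maneuver from $q_0$ to $r$ satisfies
\begin{equation}\label{eq:trivial}
T\ge c\,d(q_0,r)^{1/2}.
\end{equation}

\textbf{Exclusion Cones}: Let the unit vector $h$ be the forbidden heading in the inertial frame. We call $s=R(q)^Th$ the \emph{sun vector}; it obeys $\dot s=s\times\omega$. A sensor with unit axis $e_i$ and half aperture $\psi_i\in(0,\pi)$ excludes $s$ from the open cap $\{s\mid e_i^Ts>\cos\psi_i\}$. A \emph{layout} is a finite, possibly empty, collection of caps that satisfies the separation assumption of \cite{source}.

\begin{ass}\label{ass:sep}
For some $\zeta>0$, the angle between $e_i$ and $e_j$ exceeds $\psi_i+\psi_j+2\zeta$ whenever $i\ne j$.
\end{ass}

An attitude or a motion is \emph{admissible} if its sun vector avoids all caps. It has \emph{clearance} $\delta\ge0$ if, in addition, the sun vector stays at angular distance at least $\delta$ from them.

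\subsection{Problem Statement}
A control layer enters the analysis only through its \emph{fallback set} $\B$. This is the set of motions on $[0,\infty)$ that the layer can produce once the governor stops intervening. For an ERG, $\B$ consists of the closed-loop trajectories with constant reference that respect the torque bounds.

\begin{dfn}
Given a layout, an admissible motion is \emph{governed} by $\B$ if, at every time $t$, some admissible member of $\B$ has the initial state $(q(t),\omega(t))$.
\end{dfn}

This is the recursive feasibility property required of a dynamic safety margin in \cite{source,erg}. Nothing else is assumed about the governor. It may know the entire layout, use the maximal admissible set, change the reference discontinuously, and even override the torque.

Let $T_\B$ be the infimal duration of the governed maneuvers from $q_0$ to $r$. Let $T_\delta$ be the infimal duration of all maneuvers from $q_0$ to $r$ with clearance $\delta$, so that $T_0$ is the minimum slew time. The \emph{price of prestabilization} is
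\begin{equation}
P_\delta(\B,l)=\sup\,T_\B/T_\delta,
\end{equation}
where the supremum is over layouts with at most $l$ caps and distinct attitudes $q_0,r$ with $T_\delta<\infty$. Clearly $P_\delta\le P_0$, and the empty layout shows that $P_\delta\ge1$.

\begin{prb}
Find the smallest possible price as a function of the number of cones and of the complexity of the fallback set.
\end{prb}

Section \ref{sec:control} defines this complexity. Section \ref{sec:nav} bounds what a navigation layer can achieve with a given fallback set.

\section{Control Layer}\label{sec:control}
For $a\in(0,1]$ and $\eta\in(0,1/2]$, consider the members of $\B$ with $\|\omega(0)\|\le1/a$. Let $N(a,\eta)$ be the least number of classes into which they can be divided so that any two members of a class satisfy $d(q(t),q'(t))\le\eta$ for all $t\in[0,a]$.

\begin{dfn}
The set $\B$ has \emph{order} $n\ge1$ if $N(a,\eta)\le(a\eta)^{-n}$ for all such $a$ and $\eta$.
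\end{dfn}

Since $a\eta\le1/2$, a bound $N\le(C/(a\eta))^m$ gives order $O(m)$. The order therefore plays the role of a parameter count. The following proposition covers the usual control layers, including the law\footnote{The error is written $qv^*$ in \cite{source}, whose kinematics use the opposite order of multiplication.}
\begin{equation}\label{eq:pd}
\tau=-k_P\tilde q_I-k_D\omega,\qquad\tilde q=v^*q,
\end{equation}
of \cite{source}, where $v$ is the auxiliary reference.

\begin{prp}\label{prp:order}
The following statements hold.
\begin{enumerate}[1.]
\item Let $\tau=\kappa(q,\omega,z)$, $\dot z=g(q,\omega,z)$, where $z$ collects references, gains and internal states and remains in a compact subset of $\real^m$. Suppose that $\kappa$ and $g$ have Lipschitz constants $O(1+V)$ on $\{\|\omega\|\le V\}$. The motions that consist of at most $k$ constant-torque moves of arbitrary durations, followed by this feedback, form a set of order $O(k+1)$. The implied constant also depends on the feedback.
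\item The motions generated by \eqref{eq:pd}, for all constant $v$ and all $k_P,k_D>0$, along which $\tilde q_R\ge0$, form a set of order at most $C$.
\end{enumerate}
\end{prp}
\begin{proof}
See Appendix \ref{app:order}.
\end{proof}

\begin{rmk}
The condition $\tilde q_R\ge0$ excludes unwinding and is enforced by the margin of \cite{source}. Because a single fallback set contains all gains, the lower bound below allows the gains to be tuned to the layout and changed online.
\end{rmk}

\section{Navigation Layer}\label{sec:nav}
We first construct a layout that imposes a speed limit on every governor. We then give navigation strategies that match this limit.

\subsection{Speed Limit}
The layout leaves one fast route, a nearly straight lane that passes through many small gates. A fast fallback motion has to follow the lane, and so it has to reproduce the heights of the gates. These heights will be chosen so that no member of $\B$ reproduces them.

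The first step is to show that a fast sun vector cannot turn sharply. This is not immediate, because the spacecraft may spin rapidly about the sun line and produce gyroscopic accelerations of size $\|\omega\|^2$.

\begin{prp}\label{prp:regular}
There are constants $c_1,C_1$ such that every motion on $[0,a]$ with $\|\omega\|\le c_1/a$ and $\|p\|\le2$ satisfies, almost everywhere,
\begin{equation}\label{eq:regular}
\|\ddot p\|\le C_1(1+U/a),\qquad U=\max_{[0,a]}\|\dot p\|.
\end{equation}
\end{prp}
\begin{proof}
See Appendix \ref{app:regular}.
\end{proof}

Fix $a\le1/4$, a power of two $M\ge2$ and an integer $Z\ge2$. Set
\begin{equation}
\rho=0.45,\quad D=\frac1M,\quad w=\frac{D^2}{100},\quad b=\frac{a^2w}{8Z}.
\end{equation}
In the scaled coordinates $(x,y)=p/a^2$, we call each interval $[i,i+1]$, $i\in\mathbb Z$, of the $x$-axis a \emph{cell}, and we place three kinds of open disks.

\textbf{Rows}: For all integers $i$ and $j\ge0$, there are two disks of radius $\rho$ with centers $(i+j/2,\ \pm(w+\rho+j\sqrt3/2))$.

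\textbf{Funnels}: For each $\nu\in\{1/2,1/4,\ldots\}$ with $\nu\ge2D$ and each odd multiple $x$ of $\nu$, there are two disks of radius $\rho\nu^2$ with centers $(x,\ \pm(w+\rho\nu^2))$.

\textbf{Gates}: For each odd multiple $x$ of $D$, there are two disks of radius $\rho D^2$ with centers $(x,\ 4b\sigma_x\pm(b+\rho D^2))$. The symbol $\sigma_x\in\{0,\ldots,Z-1\}$ will be chosen later. The $M/2$ symbols of a cell form its \emph{word}.

\begin{prp}\label{prp:pattern}
There is an absolute constant $L\ge1$ such that, for all choices of the parameters and symbols:
\begin{enumerate}[1.]
\item Any two disks are at least $2b$ apart;
\item Some smooth function $f_0$ with $|f_0|,|f_0'|,|f_0''|\le Ca^2$ has a graph at distance at least $b$ from all disks;
\item Every $C^{1,1}$ arc that avoids the disks and has length at least $L$ and curvature at most $1/L$ contains the graph of a function $f$ over some cell, with $|f'|\le1/10$ and
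\begin{equation}\label{eq:spell}
|f(x)-4b\sigma_x|\le b\quad\text{at every gate $x$ of that cell.}
\end{equation}
\end{enumerate}
\end{prp}
\begin{proof}
See Appendix \ref{app:pattern}.
\end{proof}

\begin{prp}\label{prp:lower}
There are constants $a_0,K$ with the following property. Let $\B$ be a fallback set, let $a\le a_0$, and suppose that
\begin{equation}\label{eq:count}
Z^{M/2}>K\,N(a,\eta),\qquad\eta=\frac{a^2b}{6}=\frac{a^4}{4800M^2Z}.
\end{equation}
Then there are attitudes $q_0,r$ and a layout of at most $C(a^{-4}+Ma^{-2})$ caps, with $\psi_i\le Ca^2$ and $\zeta\ge c\eta$, such that:
\begin{enumerate}[1.]
\item Some maneuver from $q_0$ to $r$ has clearance $c\eta$ and duration at most $C$;
\item Every governed motion that starts at rest at $q_0$ needs time at least $c/a$ to come within $45^\circ$ of $r$.
\end{enumerate}
\end{prp}
\begin{proof}
\emph{Choice of the words.} Let $K=\lceil8C_1\rceil$ and divide $[0,a]$ into $K$ equal intervals. Consider a member of $\B$ with $\|\omega(0)\|\le1/a$ and with $\|p\|\le2$ on $[0,a]$. We say that it \emph{spells} a word in a cell if, during one of the $K$ intervals, its scaled path is the graph of a $1$-Lipschitz function $f$ whose domain contains the cell and which satisfies \eqref{eq:spell} for that word. This notion does not refer to the symbols actually chosen.

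Suppose that two members of the same class spell words in the same cell during the same interval, with functions $f_1$ and $f_2$. The chart is $3$-Lipschitz on $\{\|p\|\le2\}$, so their scaled positions are within $3\eta/a^2=b/2$ at all times. Comparing them when the first passes a gate $x$, and using that $f_2$ is $1$-Lipschitz, gives $|f_1(x)-f_2(x)|\le b$. By \eqref{eq:spell}, their symbols at $x$ differ by at most $3/4$, so the two words coincide. Hence at most $KN(a,\eta)$ words are spelled in each cell. By \eqref{eq:count}, we can give each cell a word that is not spelled in it.

The layout consists of the caps whose disks lie in $\{1/4\le\|p\|\le2\}$. The bounds on their number, on $\psi_i$ and on $\zeta$ follow from the construction and Proposition \ref{prp:pattern}. The layout includes every disk that meets $\{1/3\le\|p\|\le3/2\}$.

\emph{Point 1.} The curve $p(u)=(u,a^2f_0(u/a^2))$, $u\in[0,3]$, has first and second derivatives bounded by $C$ and has clearance $c\eta$. Let $s$ follow it with $u=3\chi(t/T)$, and set $\omega=\dot s\times s$. Then $\dot s=s\times\omega$ and $\|\omega\|^2+\|\dot\omega\|\le C/T^2$. The torque bounds therefore hold for a constant $T$. Let $q_0$ and $r$ be the endpoints of this maneuver.

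\emph{Point 2.} Let $\Lambda=2KL$. We claim that, for a small constant $c_2\le1$, every admissible member of $\B$ with
\[
1/2\le\|p(0)\|\le1,\qquad\|\omega(0)\|\le c_2/a
\]
satisfies $\|\dot p(0)\|\le\Lambda a$. Take $a_0^2\le c_2$. By \eqref{eq:growth}, $\|\omega\|\le2C_0c_2/a$ on $[0,a]$. If $c_2$ is small, the path stays in $\{1/3\le\|p\|\le3/2\}$ during $[0,a]$. It then avoids all the disks, and Proposition \ref{prp:regular} applies.

Suppose that $U>\Lambda a$, so that $\|\ddot p\|\le2C_1U/a$. Consider the interval, among the $K$, that contains a time of maximal speed. On it, $\dot p$ differs from its value at that time by at most $U/4$. The speed is thus at least $3U/4$, and any two tangent directions differ by less than $30^\circ$. In scaled coordinates, this arc has length at least $\Lambda/(2K)=L$ and curvature at most
\[
a^2\,\frac{2C_1U/a}{(3U/4)^2}\le\frac{4C_1}{\Lambda}\le\frac1L.
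\]
By Proposition \ref{prp:pattern}, it crosses a cell with slope at most $1/10$ and satisfies \eqref{eq:spell} for the word of that cell. All its tangents are then within $36^\circ$ of one horizontal direction, so the whole arc is a $1$-Lipschitz graph. The motion spells the word of the cell, which is a contradiction. This proves the claim.

Now let a governed motion start at rest at $q_0$ and first reach $\|p\|=1$ at time $T$. Either $T\ge c_2/(C_0a)$, or \eqref{eq:growth} gives $\|\omega\|\le c_2/a$ on $[0,T]$. In the second case, apply the claim to the fallback motion available at each instant. It gives $\|\dot p\|\le\Lambda a$ whenever $1/2\le\|p\|\le1$, and hence $T\ge1/(2\Lambda a)$. Until time $T$, the angle between $s$ and the sun vector of $r$ is at least $2\arctan3-90^\circ>45^\circ$.
\end{proof}

\subsection{Navigation Strategies}
The strategies of this subsection concatenate maneuvers. We always extend a maneuver by rest and include all its tails in the fallback set. A concatenation of admissible maneuvers from the set is then governed, since the remainder of the current maneuver is a fallback.

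\textbf{Coning Maneuvers}: For a sufficiently large constant $T_\star$, let $\B_\star$ be generated by the maneuvers of the form
\begin{equation}\label{eq:coning}
R(t)=\exp\!\big(\chi(t/T)\,\alpha\hat h\big)\,R_0\,\exp\!\big(\chi(t/T)\,\hat u\big),
\end{equation}
with $R_0\in\mathrm{SO}(3)$, $|\alpha|\le2\pi$, $\|u\|\le2\pi$ and $0<T\le T_\star$. This set depends neither on the layout nor on $l$.

\begin{prp}\label{prp:coning}
The set $\B_\star$ has order at most $C$. For every layout of at most $l$ caps, $l\ge1$, any admissible attitudes $q_0,r$ can be joined by finitely many admissible maneuvers of $\B_\star$ with total duration at most
\begin{equation}\label{eq:transfer}
C\,l^{1/4}\,d(q_0,r)^{1/2}.
\end{equation}
If both sun vectors lie on the boundary of the same cap, the factor $l^{1/4}$ can be omitted.
\end{prp}
\begin{proof}
\emph{Order.} A member with $T^2\le\eta$ stays within $C\eta$ of a constant attitude, by \eqref{eq:growth}. The other members depend on the bounded parameters $R_0,\alpha,u,T$ and the time shift with Lipschitz constant $C/\eta$. Thus $N(a,\eta)\le(C/\eta)^C$.

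\emph{One arc.} Consider a circular arc that starts at the current sun vector. Let $e$ be its axis, $\psi$ its angular radius, $\Theta$ its signed central angle, and $\ell=|\Theta|\sin\psi$ its length. Take $\alpha=\Theta\cos\psi$ and $u=-\Theta e$ in \eqref{eq:coning}, and write $\theta=\Theta\chi(t/T)$. Then $s=\exp(\theta\hat e)s(0)$ traces the arc, and
\[
\omega=\dot\theta\,(s\cos\psi-e),\qquad\|\omega\|=|\dot\theta|\sin\psi.
\]
Moreover, $\|\dot\omega\|\le(|\ddot\theta|+\dot\theta^2)\sin\psi$, so $\|\tau\|\le C\ell/T^2$. The arc can therefore be traced in time $C\sqrt\ell$, and the attitude changes by at most $\ell$. Likewise, a rotation through an angle $\ell$ about $h$ (with $u=0$) or about a body axis (with $\alpha=0$) takes time $C\sqrt\ell$.

\emph{A path with few crossings.} Write $d=d(q_0,r)$. If the two sun vectors coincide, a rotation about $h$ suffices. Otherwise, center the stereographic chart at the midpoint of a shortest arc between them. They become $(\pm\lambda,0)$ with $\lambda\le\min\{1,d\}$. Consider the paths
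\[
\Gamma_\beta:\quad y=\beta(\lambda-|x|),\quad|x|\le\lambda,\qquad\beta\in[0,1].
\]
Let $\lambda_j=2^{-j}\lambda$ for $j\ge0$. On each side of $x=0$, divide the triangle swept by these paths into the zones $\lambda_{j+1}\le\lambda-|x|\le\lambda_j$.

Fix a zone. Its diameter is at most $C\lambda_j$, and $\beta$ is a $(C/\lambda_j)$-Lipschitz function on it. Put $\bar\psi_i=\min\{\psi_i,\lambda_j\}$. The set of $\beta$ for which $\Gamma_\beta$ meets cap $i$ inside the zone has measure at most $C\bar\psi_i/\lambda_j$. Each cap that meets the zone contains a cap of radius $\bar\psi_i$ within distance $C\lambda_j$ of the zone. These smaller caps are disjoint, so comparing areas gives $\sum\bar\psi_i^2\le C\lambda_j^2$. By the Cauchy--Schwarz inequality, the number $m$ of caps that $\Gamma_\beta$ meets in the zone has average at most $C\sqrt l$ over $\beta$.

The boundaries of these caps cut the part of $\Gamma_\beta$ in the zone into at most $2m+1$ pieces. The square roots of their lengths sum to at most $C\sqrt{(2m+1)\lambda_j}$, which has average at most $Cl^{1/4}\sqrt{\lambda_j}$. Summing over the zones, we find a $\beta$ for which the total is at most $Cl^{1/4}\sqrt d$. Merging adjacent pieces does not increase this total. Hence $\Gamma_\beta$ splits into finitely many circular arcs outside the caps and maximal subpaths inside them, whose lengths satisfy
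\[
\sum\ell\le Cd,\qquad\sum\sqrt\ell\le Cl^{1/4}\sqrt d.
\]

\emph{Detours.} Replace each subpath inside a cap by the shorter boundary arc with the same endpoints. This arc is at most $\pi/2$ times as long as its chord, and it is admissible by Assumption \ref{ass:sep}. Tracing all the arcs takes time \eqref{eq:transfer} and changes the attitude by at most $Cd$. The sun vector is then that of $r$, so a rotation about $h$ through at most $Cd$ completes the transfer. For the last statement, use one boundary arc and one rotation about $h$.
\end{proof}

\begin{rmk}
The maneuvers \eqref{eq:coning} can be executed through the law \eqref{eq:pd} by choosing $v(t)$ so that $\tilde q_I=-(\tau+k_D\omega)/k_P$. This is possible after slowing them by a gain-dependent constant factor. The reference then completes its current primitive when the governor stops, as in an extended command governor \cite{ecg}. We do not claim that \eqref{eq:pd} with a frozen reference attains \eqref{eq:transfer}.
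\end{rmk}

\textbf{Stored Maneuvers}: A larger fallback set allows the spacecraft to pass many cones between consecutive stops. The next result uses a lookup table of exponential size. Its purpose is to establish sharpness.

\begin{prp}\label{prp:table}
Let $\delta=l^{-3}$ and let $k$ be an integer with $\sqrt l\le k\le l$. There is a fallback set $\B$ of order at most $C_2k$, where $C_2$ is a constant, with $P_\delta(\B,l)\le C(l/k)^{1/2}$.
\end{prp}
\begin{proof}
See Appendix \ref{app:table}.
\end{proof}

\section{Main Result}
The preceding propositions determine the best possible price up to constant factors.

\begin{trm}\label{trm:main}
Consider system \eqref{eq:model} with bounded torques and exclusion cones satisfying Assumption \ref{ass:sep}. For $l,n\ge1$, let
\[
\Phi(l,n)=1+\min\big\{l^{1/4},\,(l/n)^{1/2}\big\}.
\]
There are constants $c,C,n_0$, depending only on $J$ and $\tau_{\max}$, such that:
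\begin{enumerate}[1.]
\item Every fallback set of order $n$ satisfies $P_\delta(\B,l)\ge c\,\Phi(l,n)$ for all $\delta\in[0,l^{-3}]$;
\item The set $\B_\star$ has order $n_0$ and satisfies $P_0(\B_\star,l)\le Cl^{1/4}$ for all $l$;
\item For all $l$ and $n\ge n_0$, some fallback set of order $n$ satisfies $P_\delta(\B,l)\le C\,\Phi(l,n)$ for $\delta=l^{-3}$.
\end{enumerate}
\end{trm}
\begin{proof}
\emph{Point 1.} Reduce $a_0$ so that $1/a_0>\max\{K,4800\}$. Let $a=A/\min\{l^{1/4},(l/n)^{1/2}\}$ for a large constant $A$. If $a>a_0$, then $\Phi\le C$ and the bound $P_\delta\ge1$ suffices. Otherwise, let $M$ be the power of two in $[16n,32n)$ and let $Z=\lceil M/a\rceil$. Then $1/(a\eta)=4800M^2Z/a^5\le Z^7$, and so
\[
KN(a,\eta)<Z^{7n+1}\le Z^{M/2}.
\]
Proposition \ref{prp:lower} applies. For large $A$, its layout has at most $C(A^{-4}+A^{-2})l\le l$ caps, and its fast maneuver has clearance at least
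\[
ca^5/M^3\ge c(a^2/M)^3\ge c\big(A^2/(32l)\big)^3\ge l^{-3}.
\]
Thus $T_\delta\le C$, whereas $T_\B\ge c/a\ge c\,\Phi$.

\emph{Point 2.} Combine Proposition \ref{prp:coning} with \eqref{eq:trivial}.

\emph{Point 3.} Let $k=\min\{l,\lfloor n/C_2\rfloor\}$. If $k\ge\sqrt l$, then $(l/k)^{1/2}\le C\Phi$ and Proposition \ref{prp:table} applies. Otherwise $n\le C\sqrt l$, so $l^{1/4}\le C\Phi$ and $\B_\star$ suffices.
\end{proof}

\section{Examples}
\subsection{Governors for the PD Law}
An ERG reaches its target only asymptotically, so it is natural to measure the time it takes to approach the target. For the law \eqref{eq:pd}, the lower bound also holds with much more clearance than $l^{-3}$.

\begin{cor}
Let $\B$ be the set of PD motions with $\tilde q_R\ge0$ from Proposition \ref{prp:order}. For every sufficiently large $l$, there are attitudes $q_0,r$ and a layout of at most $l$ caps, with $\zeta\ge c/(l\log^2l)$, such that:
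\begin{enumerate}[1.]
\item Some maneuver from $q_0$ to $r$ has duration at most $C$ and clearance $c/(l\log^2l)$;
\item Every motion governed by $\B$ that starts at rest at $q_0$ needs time at least $cl^{1/4}$ to come within $45^\circ$ of $r$.
\end{enumerate}
\end{cor}
\begin{proof}
Apply Proposition \ref{prp:lower} with $Z=2$, $a=Al^{-1/4}$, and $M$ the power of two in $[A\log l,2A\log l)$. Since $\B$ has constant order, $\log N(a,\eta)\le C(\log l+\log M)$. For a large constant $A$ and all large $l$, condition \eqref{eq:count} holds and there are at most $l$ caps.
\end{proof}

The layout does not depend on the gains, the dynamic safety margin or the navigation field. As long as unwinding is excluded, no redesign of these three components of \cite{source} removes the factor $l^{1/4}$.

\subsection{Predictive Control}
Suppose that a predictive controller always holds an admissible plan made of at most $k$ constant-torque moves followed by a fixed terminal feedback, as in Proposition \ref{prp:order}. By Theorem \ref{trm:main}, its price is
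\[
\Omega\big(\min\{l^{1/4},(l/(k+1))^{1/2}\}\big),
\]
with a constant that depends on the terminal feedback. This holds even if the move durations are decision variables and each optimization is solved globally. Such a controller needs $\Omega(l)$ moves to stay within a constant factor of minimum time on all layouts.

\section{Conclusions}
Keeping a safe fallback available at all times has a cost that no safety margin can remove. Among $l$ disjoint exclusion cones with a common heading, every control layer of fixed finite order loses a factor $\Omega(l^{1/4})$ on some layout, and coning maneuvers lose no more than $O(l^{1/4})$. Relative to maneuvers with clearance $l^{-3}$, the best price for order $n\ge n_0$ is $\Theta(1+\min\{l^{1/4},(l/n)^{1/2}\})$. Two questions remain open: the exact price of the PD law with a frozen reference, and whether the last statement of Theorem \ref{trm:main} holds for $\delta=0$.

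\appendices

\section{Proof of Proposition \ref{prp:order}}\label{app:order}
It suffices to construct classes of diameter $C\eta$, since $\eta$ can then be replaced by $\eta/C$.

\emph{Point 1.} Here the constants may depend on the feedback. By \eqref{eq:growth}, $\|\omega\|\le C/a$ on $[0,a]$. In this region the open-loop and closed-loop vector fields are bounded by $C/a^2$ and have Lipschitz constants $C/a$. Classify the motions by rounding the initial state, including $z$, and the $k$ torque values to mesh $\eta$. If $k\ge1$, also truncate the switching times at $a$ and round them to mesh $a^2\eta/k$.

There are at most $(C/(a\eta))^k$ nondecreasing lists of $k$ rounded times. The number of classes is therefore at most $(C/(a\eta))^{7+m+4k}$. Two members of a class are in different moves for a total time of at most $a^2\eta$. By Gr\"onwall's inequality, they remain within $C\eta$ on $[0,a]$.

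\emph{Point 2.} Measuring time in units of $a$ replaces $(\omega,\tau,k_P,k_D)$ by $(a\omega,a^2\tau,a^2k_P,ak_D)$ and preserves the torque bounds. We may thus take $a=1$, so that $\|\omega\|\le C$. Write $x=\tilde q$, which satisfies $2\dot x=x\omega$. Since $x_R\ge0$, we have $\|x-1\|\le\sqrt2\|x_I\|$. The torque bounds then give
\begin{equation}\label{eq:gain}
k_P\|x-1\|\le C(1+k_D).
\end{equation}
Round $v$, $x(0)$ and $\omega(0)$ to mesh $\eta$, and distinguish three cases.

If $k_P\ge(1+k_D)/\eta$, then \eqref{eq:gain} shows that $q$ stays within $C\eta$ of $v$.

If $k_P<(1+k_D)/\eta$ and $k_D\ge1/\eta$, put $\lambda=k_P/k_D\le2/\eta$. Then $\omega=-\lambda x_I+O(\eta)$, and hence
\[
2\dot x=\lambda(1-x_Rx)+O(\eta).
\]
Unit quaternions with nonnegative real parts satisfy
\[
\langle x-x',\,x_Rx-x'_Rx'\rangle=\tfrac12(x_R+x_R')\|x-x'\|^2\ge0.
\]
After also rounding $\lambda$ to mesh $\eta$, two members of a class therefore remain within $C\eta$.

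In the remaining case, $k_D<1/\eta$ and $k_P<2/\eta^2$. Round both gains to mesh $\eta$. For two members of a class, put $\xi=x-x'$ and $\nu=\omega-\omega'$. Since $\langle\xi,\xi\omega'\rangle=0$,
\[
\tfrac{d}{dt}\|\xi\|^2=\langle\xi,x\nu\rangle,\quad
J\dot\nu=-k_P\xi_I-k_D\nu+O(\|\nu\|+\eta),
\]
where $k_P,k_D$ are the gains of the first member. Let
\[
W=(1+k_P+k_D)\|\xi\|^2+\tfrac12\nu^TJ\nu.
\]
The terms of $\dot W$ that contain $k_P$ combine to $k_P\langle\xi,(x-1)\nu\rangle$. By \eqref{eq:gain} and Young's inequality,
\begin{align*}
\dot W&\le C(1+k_D)\|\xi\|\|\nu\|-k_D\|\nu\|^2+C(\|\nu\|^2+\eta^2)\\
&\le C(W+\eta^2).
\end{align*}
As $W(0)\le C(1+k_P+k_D)\eta^2$, it follows that $\|\xi\|\le C\eta$ on $[0,1]$. Each case uses at most $(C/\eta)^C$ classes.

\section{Proof of Proposition \ref{prp:regular}}\label{app:regular}
Take $c_1\le1$ and put $V=c_1/a$, $U_s=\max\|\dot s\|$ and $E=1+VU_s$. Let $\mu=s^T\omega$ be the spin about the sun line, and let $Q(\omega)=-J^{-1}\hat\omega J\omega$. Since $Q$ is quadratic and $\|\omega-\mu s\|=\|\dot s\|$, we have $\dot\omega=\mu^2Q(s)+O(E)$. Therefore
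\[
\ddot s=\dot s\times\omega+s\times\dot\omega=F+O(E),\qquad F=\mu^2\,s\times Q(s).
\]
Moreover, $\dot\mu=s^T\dot\omega=\mu^2s^TQ(s)+O(E)$, which gives
\[
\dot F=2\mu\,\big(s^TQ(s)\big)F+O(VE).
\]
Let $G=\max\|F\|$. The mean of $F$ over $[0,a]$ has norm at most $2U_s/a+CE$, and $\|\dot F\|\le CV(G+E)$. Hence
\[
G\le2U_s/a+CE+Cc_1(G+E).
\]
For small $c_1$, this yields $\|\ddot s\|\le C(1+U_s/a)$. Finally, $U_s\le CU$, $\|\ddot p\|\le C(\|\ddot s\|+\|\dot s\|^2)$ and $\|\dot s\|^2\le VU_s$. These bounds imply \eqref{eq:regular}.

\section{Proof of Proposition \ref{prp:pattern}}\label{app:pattern}
\emph{Point 1.} The disks of the rows $j\ge1$ are at least $0.1$ away from all others. Assign $\nu=1$ to the row $j=0$ and $\nu=D$ to the gates, and temporarily move the gate centers to $(x,\pm(w+\rho D^2))$. The remaining upper disks are now tangent to the line $y=w$.

Two of them with parameters $\nu'\le\nu$ have horizontal distance $X\ge\nu'$. The squared distance of their centers exceeds the squared sum of their radii by
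\[
X^2-4\rho^2\nu^2\nu'^2\ge0.19D^2.
\]
The sum of the radii is at most $0.9$, so the gap is at least $0.09D^2$. The same holds for the lower disks. Since $4bZ\le w/2$, each gate disk was moved by at most $3w/2$, and the true gaps are at least $0.06D^2$.

It remains to compare an upper disk with a lower one. Upper gate disks lie in $\{y>0\}$, lower gate disks lie in $\{y<w/2\}$, and all other disks lie in $\{|y|>w\}$. Disks of different gates are at least $D$ apart, and the two disks of one gate are exactly $2b$ apart.

\emph{Point 2.} Let $f_0=4b\sigma_x$ within distance $D/2$ of each gate $x$, and interpolate with $\chi$ on the remaining intervals, which have length $D$. Then $0\le f_0\le a^2w/2$, and the derivative bounds follow from $w=D^2/100$. The flat part at a gate has distance $b$ from the disks of that gate. The rest of the graph has distance at least $D/2-\rho D^2\ge D/4$ from them. The distance from the rows and funnels is at least $w/2$.

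\emph{Point 3.} We first observe that every line meets some open disk of radius $\rho$ centered on the full triangular lattice of unit spacing. Let $\xi$ be the unit normal of the line, and consider the three shortest lattice directions $u$, up to sign. At most one has $\xi^Tu=0$. At most one has $|\xi^Tu|\ge2\rho$, because $2\rho>\cos30^\circ$. Some direction thus has $0<|\xi^Tu|<2\rho$, and the line meets a disk in every lattice row with that direction.

Next, a line that avoids all the rows of our pattern is horizontal, with $|y|\le w$. Indeed, a nonhorizontal line reaches arbitrarily high rows. Translating it by lattice vectors and taking a limit would give a line that avoids the full lattice of disks. A horizontal line with $|y|>w$ meets a row because $2\rho>\sqrt3/2$.

We deduce that, for some $L$ independent of $w\in[0,1/100]$, every arc as in the statement contains a graph over a cell with
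\[
|f|\le1/10,\qquad|f'|\le1/10,\qquad|f''|\le1.
\]
Otherwise, take counterexamples with $L\to\infty$, parameterized by arc length from their midpoints, and assume that $w$ converges. After translations that keep the midpoints bounded, a subsequence converges locally in $C^1$ to a line. If the midpoint heights are unbounded, we obtain a line that avoids the full lattice of disks, which is impossible. If they are bounded, horizontal integer translations suffice, and the limit is a horizontal line with $|y|\le1/100$. The arcs then eventually contain the required graph, a contradiction.

At the two ends of this cell, the row $j=0$ covers the heights $w<|y|<w+0.9$. Hence $|f|\le w$ there. We proceed by induction over $\nu=1/2,1/4,\ldots,D$. Let $x$ be an odd multiple of $\nu$ in the cell. Then $|f(x\pm\nu)|\le w$ and $|f''|\le1$ give
\[
|f(x)|\le w+\nu^2/2.
\]
If $\nu\ge2D$, the funnel at $x$ covers $w<|y|<w+0.9\nu^2$, so $|f(x)|\le w$. If $\nu=D$, we obtain $|f(x)-4b\sigma_x|\le3w/2+D^2/2<0.9D^2$. The gate covers $b<|y-4b\sigma_x|<b+0.9D^2$, and \eqref{eq:spell} follows.

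\section{Proof of Proposition \ref{prp:table}}\label{app:table}
We may assume $l\ge2$, since $\B_\star$ handles $l=1$. We will use the following retiming. Given a motion on $[0,T_1]$ with $\|\omega\|\le V$, substitute $\phi(t)=T_1\chi(t/T_2)$ for its time variable. The new torque is $\dot\phi^2\tau+\ddot\phi J\omega$. The same attitudes can thus be traced by a maneuver of duration
\begin{equation}\label{eq:retime}
T_2=C\big(T_1+\sqrt{VT_1}\big).
\end{equation}

\emph{The table.} By \eqref{eq:trivial}, there is a constant $c_3$ such that a maneuver of duration at most $c_3\sqrt\delta$ changes the attitude by less than $\delta$. For each integer power of two $T\in[c_3\sqrt\delta,\,2l^{1/4}]$, put
\[
\Delta=T/l,\qquad V=C_0T,\qquad\varepsilon=V\Delta.
\]
Choose $\gamma=cl^{-4}$ so that $\gamma\le\varepsilon/4$ for all these $T$. Fix a $\gamma$-net of attitudes of size at most $l^C$. Also fix at most $l^C$ \emph{grid caps} such that every cap is contained in a grid cap that lies in its open $\delta$-neighborhood. These are obtained by rounding axes and apertures to mesh $\delta/4$.

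A \emph{key} consists of a value of $T$, a list of $m+1$ net attitudes with $1\le m\le k$, and at most $k$ grid caps. A motion on $[0,m\Delta]$ \emph{fits} the key if $\|\omega\|\le V$, it avoids the listed caps, and at the times $0,\Delta,\ldots,m\Delta$ it is within $\gamma$ of the listed attitudes. For each key that some motion fits, select one such motion. By \eqref{eq:retime}, retime it to a maneuver of duration $C\sqrt{Tm\Delta}$. Let $\B$ be generated by these maneuvers and $\B_\star$.

\emph{Order.} There are at most $l^{Ck}$ keys, and the stored maneuvers have durations and speeds at most $Cl^{1/4}$. If $\eta\le1/k\le l^{-1/2}$, classifying their tails by key and rounded time shift gives at most $\eta^{-Ck}$ classes.

If $\eta>1/k$, we use only that every motion with $\|\omega(0)\|\le1/a$ is $(C/a)$-Lipschitz on $[0,a]$. Record a nearest point of a maximal $(\eta/4)$-separated set of attitudes at $\lceil C/\eta\rceil$ equally spaced times. Each recorded point has a bounded number of possible successors. This gives at most $\eta^{-C}2^{C/\eta}\le\eta^{-Ck}$ classes. Hence $\B$ has order $O(k)$.

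\emph{Price.} Take a maneuver from $q_0$ to $r$ with clearance $\delta$ and duration $T$. If $T\ge l^{1/4}$, Proposition \ref{prp:coning} gives $T_\B\le CT$. If $T\le c_3\sqrt\delta$, the shortest rotation from $q_0$ to $r$ is admissible and takes time $C\,d(q_0,r)^{1/2}\le CT$. Otherwise, append rest to the maneuver, at most doubling $T$, so that $T$ is one of the powers of two above.

Let $q_j=q(j\Delta)$. For $0\le j<l$, let $A_j$ be the set of caps within distance $2\varepsilon$ of the sun vector of $q_j$. We use three kinds of transfer.

\emph{(a) Short transfers.} By Proposition \ref{prp:coning}, admissible attitudes at distance at most $2\varepsilon$ can be joined in time $Cl^{1/4}\sqrt\varepsilon\le CTl^{-1/4}$. This applies to $q_j$ and $q_{j+1}$.

\emph{(b) Table transfers.} Suppose that $0<m-i\le k$ and that $A_i\cup\cdots\cup A_{m-1}$ has at most $k$ elements. Rounding these caps and $q_i,\ldots,q_m$ gives a key that the corresponding part of the given maneuver fits. During step $j$, the motion selected for this key stays within $\varepsilon+2\gamma<2\varepsilon$ of $q_j$. It therefore avoids the unlisted caps as well as the listed ones. With a short transfer at each end, we move from $q_i$ to $q_m$ in time
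\begin{equation}\label{eq:block}
C\sqrt{T(m-i)\Delta}+CTl^{-1/4}.
\end{equation}

\emph{(c) Boundary transfers.} Suppose that $i<m$ and that $A_i$ and $A_m$ share a cap. Then $q_i$ and $q_m$ are each within $2\varepsilon$ of an attitude whose sun vector is on the boundary of that cap. These two attitudes are at distance at most $V(m-i)\Delta+4\varepsilon$. Two short transfers and the last statement of Proposition \ref{prp:coning} again give the time \eqref{eq:block}.

We now proceed in rounds. Suppose that a round starts at rest at $q_i$ with $i<l$. Let $j\ge i$ be the first index such that $S=A_i\cup\cdots\cup A_j$ has more than $k$ elements or $j=\min\{i+k,l-1\}$. If $A_{j'}$ meets $S$ for some $j'>j$, take the largest such $j'$ and choose $m\in[i,j]$ with $A_m\cap A_{j'}\ne\emptyset$. Otherwise, set $m=j'=j$. Move from $q_i$ to $q_m$ by (b), then to $q_{j'}$ by (c), and then to $q_{j'+1}$ by (a), omitting any transfer between equal indices. The next round starts at $q_{j'+1}$.

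By the choice of $j'$, the sets $S$ of different rounds are disjoint. Every round except possibly the last has $|S|>k$ or advances the index by more than $k$. There are thus at most $3l/k$ rounds. The index advances sum to $l$, so \eqref{eq:block} and the Cauchy--Schwarz inequality give
\[
T_\B\le CT(l/k)^{1/2}+CT(l/k)\,l^{-1/4}\le CT(l/k)^{1/2},
\]
where the last step uses $k\ge\sqrt l$. Taking the infimum over the given maneuvers completes the proof.

\end{document}
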